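# A Short Analysis of Adaptive Lipschitz-Free Conditional Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity bounds stated by Yuan (2026) for the Adaptive Lipschitz-Free Conditional Gradient method (ALFCG). These are $\mathcal O(N+\sqrt N\epsilon^{-2})$ for finite sums, and $\tilde{\mathcal O}(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ and $\tilde{\mathcal O}(\sigma\epsilon^{-3}+\epsilon^{-2})$ for the two momentum variants. The step rule bounds the Frank-Wolfe gap along every sample path, and each complexity bound then comes down to one scalar inequality. The two momentum variants are treated together. The algorithms are unchanged and no assumption is added. The finite-sum constant loses a factor exponential in $\sqrt N$, and the variance-stability hypothesis of the original analysis becomes a corollary.

## 1 Introduction

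We consider the problem
$$\min_{x\in\mathcal X}\ F(x):=f(x)+h(x).$$
The set $\mathcal X$ is a compact convex subset of a Euclidean space, $h$ is proper, closed and convex, and $f$ is smooth but need not be convex. Either $f=\frac1N\sum_{i=1}^Nf_i$ (the finite-sum setting) or $f=\mathbb E_\xi f(\cdot\,;\xi)$ (the expectation setting).

**Motivation.** The ALFCG method of Yuan (2026) solves this problem without projections, line search or a known smoothness constant. Its guarantees, Theorems 9, 15, 20 and 28 of that paper, rest on nineteen lemmas. The proofs compare each step with an auxiliary step size tuned to the horizon and bound the ratios of consecutive curvature estimates. They then use a bootstrap on objective values for finite sums, and a separate case analysis for each momentum variant.

Those proofs also leave two gaps. The finite-sum constant contains the factor $(1+\rho D)^q$ with $q=\sqrt N$, so it depends on $N$. The momentum analysis bounds the scaled step in mean square and then uses the bound on each sample path.

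**Contributions.**

**(a) A shorter proof.** We derive all four theorems from four lemmas. The auxiliary step sizes, the curvature ratio bounds, the bootstrap and the two case analyses are not needed. Apart from elementary inequalities, we use only Doob's maximal inequality.

**(b) A constant independent of $N$.** Our finite-sum constant never exceeds the original one. It depends on the epoch length $q$ and batch size $b$ only through $(q-1)/b$.

**(c) One assumption fewer.** We handle noise that has only a finite variance, and we prove the variance-stability condition that Yuan (2026, Assumption 22 and Remark 23) assumes and leaves open.

**Organization.** Section 2 credits earlier work. Sections 3 and 4 recall the setting and the algorithm, Section 5 states the results, and Section 6 concludes. Appendices A–C contain the whole proof of the complexity bounds. Appendix D proves the corollary and compares constants.

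## 2 Related Work

**Deterministic Frank-Wolfe Algorithms.** Lacoste-Julien (2016) proved an $\mathcal O(T^{-1/2})$ bound on the gap for nonconvex objectives. Lemma 1 uses his distinction between full and short steps. We express the result through the scaled step and the gradient error, as is customary for proximal methods.

**Finite-Sum Optimization.** The SPIDER estimator and its variance bound are due to Fang et al. (2018). Kavis et al. (2022) combined it with AdaGrad step sizes. For a proximal relative of ALFCG, Yuan (2025, Theorem 4.6) obtains a constant independent of $q$ and $b$ when $q-1\le b$.

**Expectation Minimization.** Our weighted error potential comes from STORM (Cutkosky and Orabona, 2019). Multiplying the descent inequality by the inverse step size and summing by parts follows Levy et al. (2021) and Yuan (2026). Peng (2026) studies ALFCG under Markovian sampling. He observes that the original proof needs a pathwise step bound, proves the first inequality in (7) below, and enforces the bound by clipping. We keep the unclipped algorithm. Our substitute for clipping is a covering argument of the kind known for the firework process, whose range has finite mean when its radii do (Junior et al., 2011; Gallo et al., 2014).

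**Adaptive Lipschitz-Free Methods.** The logarithmic bound for self-normalized sums is standard for AdaGrad (Ward et al., 2020). Bounding an accumulator by its own logarithm is also a known device; see Yuan (2026) and Jiang et al. (2026). We know of no other proof of the ALFCG theorems for the unmodified algorithm.

## 3 Assumptions and Preliminaries

The assumptions are those of Yuan (2026), without variance stability.

**Assumption 1 (Both settings).** The set $\mathcal X$ has diameter $D$, the value $F_*:=\min_{\mathcal X}F$ is finite, and $x_0\in\mathcal X\cap\operatorname{dom}h$. We write $\Delta:=F(x_0)-F_*$.

**Assumption 2 (Finite-sum setting).** Every $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$, where $L>0$.

**Assumption 3 (Expectation setting).** The following hold on $\mathcal X$.

- **(a)** $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
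- **(b)** $\|\nabla f(x)\|\le G$, and $h$ is $G$-Lipschitz. (This is the form in which the original proofs use their subgradient bound.)
- **(c)** For MVR1, $\nabla f$ is $L$-Lipschitz. For MVR2, $\nabla f(\cdot\,;\xi)$ is almost surely $L$-Lipschitz, and hence so is $\nabla f$.

**Stationarity Measure.** The Frank-Wolfe gap is
$$\mathcal G(x):=\max_{v\in\mathcal X}\{\langle\nabla f(x),x-v\rangle+h(x)-h(v)\}.$$

**Doob's Inequality.** A square-integrable martingale $(Z_t)$ in a Euclidean space satisfies $\mathbb E\max_{t\le T}\|Z_t\|^2\le4\,\mathbb E\|Z_T\|^2$. This is the $L^2$ maximal inequality for the submartingale $\|Z_t\|$ (Durrett, 2019, Section 4.4).

## 4 The ALFCG Algorithm

At iteration $t$, ALFCG forms a gradient estimate $g_t$ and a curvature estimate $L_t$. It then computes
$$v_t\in\arg\min_{v\in\mathcal X}\{\langle g_t,v\rangle+h(v)\},\qquad \hat{\mathcal G}_t:=\langle g_t,x_t-v_t\rangle+h(x_t)-h(v_t)\ge0,$$
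$$\eta_t:=\min\Big\{\frac{\hat{\mathcal G}_t}{L_t\|v_t-x_t\|^2},\,1\Big\},\qquad x_{t+1}:=x_t+\eta_t(v_t-x_t).$$
We set $\eta_t=1$ if $v_t=x_t$. Ties in the choice of $v_t$ are broken by a fixed measurable rule.

### 4.1 Gradient Estimation Mechanisms

The mini-batches $\xi_0,\xi_1,\dots$ are i.i.d., and $\nabla f(x;\xi_t)$ is the batch average. For finite sums, a batch consists of $b$ uniformly sampled indices. In the expectation setting, batch averages inherit Assumption 3. Put $x_{-1}=x_0$ and $g_{-1}=0$.

- **FS:** $g_t=\nabla f(x_t)$ if $q$ divides $t$, and $g_t=g_{t-1}+\nabla f(x_t;\xi_t)-\nabla f(x_{t-1};\xi_t)$ otherwise. The case $N=1$ is the deterministic method ALFCG-D.
- **MVR1:** $g_t=(1-\alpha_t)g_{t-1}+\alpha_t\nabla f(x_t;\xi_t)$.
- **MVR2:** $g_t=(1-\alpha_t)\big(g_{t-1}-\nabla f(x_{t-1};\xi_t)\big)+\nabla f(x_t;\xi_t)$.

### 4.2 Adaptive Lipschitz Estimation

Fix $\rho>0$ and $\beta\ge0$, and define
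$$r_t:=\|x_{t+1}-x_t\|,\qquad\delta_t:=L_tr_t,\qquad A_t:=1+\sum_{i<t}\delta_i^2,\qquad M_t:=1+\max_{i<t}(\beta+\delta_i^2),$$
with $A_0=M_0=1$. All variants use $L_t=\rho\sqrt{\lambda_tA_t}$, with $\lambda_t\ge1$ as below. The exponent $p$ is used only in the analysis.

| Variant | $\alpha_t$ | $\lambda_t$ | $p$ |
|---|---|---|---|
| FS | – | $1$ | – |
| MVR1 | $(A_t+\beta t)^{-1/2}$ | $\alpha_t^{-1}$ | $1/2$ |
| MVR2 | $\min_{j\le t}\big(M_j/(A_j+\beta j)\big)^{2/3}$ | $\alpha_t^{-1/2}$ | $1/3$ |

In both momentum variants, $\alpha_0=1$ and $\alpha_t$ is nonincreasing.

## 5 Iteration Complexity

**Notation.** Let $n:=T+1$ and $\ell:=1+\ln n$. Unmarked sums and maxima run over $0\le t<n$. Put $e_t:=g_t-\nabla f(x_t)$, $s_t:=\|e_t\|$, and
$$P_t:=\eta_t\hat{\mathcal G}_t,\qquad S:=\sum s_t^2,\qquad R:=\sum r_t^2,\qquad M:=M_n,\qquad\bar{\mathcal G}:=\frac1n\sum\mathcal G(x_t).$$
The letter $C$ denotes constants that depend only on $L,G,D,\rho$. Constants $C_\nu$ may also depend on $\nu$.

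We write $\mathbb E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$. These samples determine $x_t$, $\alpha_t$ and $L_t$. Since $\delta_t\le DL_t$, induction shows that $A_t$, $M_t$ and $\lambda_t$ are bounded random variables for each $t$. Also, $g_t$ is square-integrable. Hence all expectations below are finite.

### 5.1 Initial Theoretical Analysis

The first lemma holds on every sample path and for every variant.

**Lemma 1** (Proof in Appendix A). *Let $c_0:=\rho^{-2}+D^2$. Then:*

- **(a)** $L_tr_t^2\le P_t\le F(x_t)-F(x_{t+1})+s_tr_t+\frac L2r_t^2$.
- **(b)** $\mathcal G(x_t)\le P_t+D(\delta_t+s_t)$.
- **(c)** $R\le c_0\sum\delta_t^2/A_{t+1}\le c_0\ln A_n$.

### 5.2 Analysis for ALFCG-FS

The SPIDER error is controlled by $R$, and $R$ is only logarithmic in $A_n$. These two facts give the deterministic and finite-sum theorems at once.

**Theorem 2** (Proof in Appendix B). *Suppose Assumptions 1 and 2 hold. Let $\theta:=(q-1)/b$, or $\theta:=0$ if $N=1$. Put*
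$$K:=c_0\big(L+\theta L^2/\rho\big),\qquad Q_0:=2\Delta+2K\ln(1+2\rho K),\qquad C_{\rm FS}:=2Q_0+2D(1+\rho Q_0).$$

- **(a)** *For every $T\ge0$, we have $\mathbb E\bar{\mathcal G}\le C_{\rm FS}/\sqrt{T+1}$. Thus $\mathbb E\min_{t\le T}\mathcal G(x_t)\le\epsilon$ once $T+1\ge C_{\rm FS}^2\epsilon^{-2}$.*
- **(b)** *With $q=b=\lceil\sqrt N\rceil$, this takes $\mathcal O(N+\sqrt N\epsilon^{-2})$ component gradients.*

Appendix D.2 checks that $C_{\rm FS}$ is at most the explicit constant in Theorems 9 and 15 of Yuan (2026).

### 5.3 Analysis for ALFCG-MVR1 and ALFCG-MVR2

Throughout this subsection, Assumptions 1 and 3 hold and $\beta=\nu\sigma^2$ for a fixed $\nu>0$. The case $\sigma=0$ is allowed. We first bound the error and the gap in terms of
$$V:=(1+1/\nu)\,\ell\;\mathbb EM,$$
and then bound $\mathbb EM$. Each lemma covers both variants.

**Lemma 3** (Cumulative error, proof in Appendix C.1). $\ \mathbb E[S/\lambda_n]\le CV$.

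**Lemma 4** (Average gap, proof in Appendix C.2). $\ \mathbb E\bar{\mathcal G}\le Cn^{-1/2}\big(V+\sqrt V(\beta n)^{p/2}\big)$.

**Lemma 5** (Largest step, proof in Appendix C.3). $\ \mathbb EM\le C_\nu(\sigma^2+\ell)$.

Lemma 5 gives $V\le C_\nu(1+\sigma)^2\ell^2$. Substituting this into Lemma 4 proves the main result.

**Theorem 6.** *Let $\Lambda:=(1+\sigma)\ell$. For every $T\ge0$,*
$$\mathbb E\bar{\mathcal G}\le C_\nu\begin{cases}\Lambda\,\sigma^{1/2}(T+1)^{-1/4}+\Lambda^2(T+1)^{-1/2}&\text{for MVR1},\\[2pt] \Lambda\,\sigma^{1/3}(T+1)^{-1/3}+\Lambda^2(T+1)^{-1/2}&\text{for MVR2}.\end{cases}$$
*Hence $\mathbb E\min_{t\le T}\mathcal G(x_t)\le\epsilon$ after $\tilde{\mathcal O}(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ iterations of MVR1, or $\tilde{\mathcal O}(\sigma\epsilon^{-3}+\epsilon^{-2})$ iterations of MVR2.*

**Remark 7.** ❶ This gives Theorems 20 and 28 of Yuan (2026). Here, as there, $\nu$ is a constant, and $\tilde{\mathcal O}$ hides logarithms, dependence on $\nu$, and powers of $1+\sigma$. Indeed, the hidden constants $\overline B,Z_2$ of that paper contain $\sigma^2/\beta$, and $C_2,Y_2$ grow at least like $\sigma^2$. The prefactors in $\nu$ and $1+\sigma^p$ displayed there are absorbed in the same way. Appendix D.3 shows that they cannot describe the entire dependence on $(\nu,\sigma)$.

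❷ For MVR1, our $C_\nu$ is polynomial in $\nu$ and $1/\nu$. For MVR2, it is $\exp(\mathcal O(\nu^{-4}))$ as $\nu\to0$, and this factor comes only from Lemma 5. If one grants the pathwise bound on $\delta_t$ that the original proof uses, then Lemma 5 is unnecessary, and Lemma 4 gives the MVR2 prefactor $\mathcal O(\nu+1/\nu)$.

The same argument establishes variance stability in a stronger form.

**Corollary 8** (Proof in Appendix D.1). *MVR2 satisfies $\mathbb E\sup_{t\ge0}s_t^2\le C_\nu(1+\sigma^2)$.*

## 6 Conclusions

All complexity bounds for ALFCG follow from the pathwise estimates of Lemma 1 and a bound on the estimator error. Finite sums lead to a logarithmic inequality, and both momentum variants lead to the same quadratic inequality. Unbounded noise enters only through the expected largest squared step. We have not optimized the dependence on $\nu$.

## References

- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
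- R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Gallo, N. L. Garcia, V. V. Junior, and P. M. Rodríguez. Rumor processes on $\mathbb N$ and discrete renewal processes. arXiv:1401.0841, 2014.
- W. Jiang, Y. Wang, S. Yang, L. Zhang, and Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.
- V. V. Junior, F. P. Machado, and M. Zuluaga. Rumour processes on $\mathbb N$. *Journal of Applied Probability*, 2011. arXiv:1011.0355.
- A. Kavis, S. Skoulakis, K. Antonakopoulos, L. T. Dadi, and V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. arXiv:2211.01851, 2022.
- S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
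- K. Y. Levy, A. Kavis, and V. Cevher. STORM+: Fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040, 2021.
- Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.
- R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *Journal of Machine Learning Research*, 2020.
- G. Yuan. Adaptive Lipschitz-free proximal gradient methods for stochastic composite nonconvex optimization. arXiv:2502.21099, 2025.
- G. Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic composite nonconvex optimization. arXiv:2603.06369, 2026.

# Appendix

## A Proof for Section 5.1

**Proof of Lemma 1.** The step rule says that $\eta_tL_t\|v_t-x_t\|^2\le\hat{\mathcal G}_t$, with equality if $\eta_t<1$.

**Part (a).** Multiplying by $\eta_t$ and using the convexity of $h$ gives
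$$L_tr_t^2\le P_t\le\langle g_t,x_t-x_{t+1}\rangle+h(x_t)-h(x_{t+1}).\tag{1}$$
By Cauchy–Schwarz and the smoothness of $f$, the inner product is at most $s_tr_t+f(x_t)-f(x_{t+1})+\frac L2r_t^2$.

**Part (b).** Replacing $\nabla f(x_t)$ by $g_t$ in the definition of the gap gives $\mathcal G(x_t)\le\hat{\mathcal G}_t+Ds_t$. If $\eta_t=1$, then $\hat{\mathcal G}_t=P_t$. Otherwise $\hat{\mathcal G}_t=\delta_t\|v_t-x_t\|\le D\delta_t$.

**Part (c).** Since $L_t^2\ge\rho^2A_t$ and $r_t\le D$,
$$r_t^2A_{t+1}=r_t^2A_t+r_t^2\delta_t^2\le c_0\delta_t^2.$$
Now sum the inequalities $\delta_t^2/A_{t+1}=1-A_t/A_{t+1}\le\ln(A_{t+1}/A_t)$. ∎

## B Proof for Section 5.2

**Proof of Theorem 2. Part (a).** The error $e_t$ vanishes at the start of each epoch. Within an epoch, $e_t-e_{t-1}$ is a centered batch average, so
$$\mathbb E_ts_t^2\le s_{t-1}^2+L^2r_{t-1}^2/b.$$
When this recursion is unrolled, each $r_t^2$ enters at most $q-1$ later errors. Hence $\mathbb ES\le\theta L^2\,\mathbb ER$. This also holds for $N=1$, where $S=0$.

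Define $Q:=\Delta+\mathbb E\big[\frac{S}{2\rho}+\frac{LR}2\big]$. Since $\rho r_t^2\le P_t$, we have $s_tr_t\le\frac12P_t+\frac{s_t^2}{2\rho}$. Summing Lemma 1(a) therefore gives $\mathbb E\sum P_t\le2Q$. Moreover,
$$\sqrt{A_{t+1}}-\sqrt{A_t}\le\frac{\delta_t^2}{2\sqrt{A_t}}=\frac\rho2L_tr_t^2\le\frac\rho2P_t,$$
so $\mathbb E\sqrt{A_n}\le1+\rho Q$. Consequently,
$$Q\overset{①}{\le}\Delta+K\,\mathbb E\ln\sqrt{A_n}\overset{②}{\le}\Delta+K\ln(1+\rho Q)\overset{③}{\le}\Delta+K\ln(1+2\rho K)+\frac Q2 .$$
Step ① uses the bound on $\mathbb ES$ and Lemma 1(c). Step ② is Jensen's inequality. Step ③ uses $1+\rho Q\le(1+2\rho K)\big(1+\frac Q{2K}\big)$. Thus $Q\le Q_0$.

Finally, Lemma 1(b), Cauchy–Schwarz and $\mathbb ES\le2\rho Q$ give
$$\mathbb E\bar{\mathcal G}\le\frac{2Q}n+\frac D{\sqrt n}\,\mathbb E\big[\sqrt{A_n}+\sqrt S\big]\le\frac{2Q+D\big(1+\rho Q+\sqrt{2\rho Q}\big)}{\sqrt n}\le\frac{C_{\rm FS}}{\sqrt n}.$$

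**Part (b).** Here $\theta\le1$, so $C_{\rm FS}$ is bounded independently of $N$. The first $n$ iterations use at most $N\lceil n/q\rceil+2bn=\mathcal O(N+\sqrt N\,n)$ component gradients. Take $n=\lceil C_{\rm FS}^2\epsilon^{-2}\rceil$. ∎

## C Proofs for Section 5.3

### C.1 Proof of Lemma 3

**The weights.** In both variants,
$$\lambda_t\le(A_t+\beta t)^p,\qquad\frac{\alpha_t}{\lambda_t}\le\frac{M_t}{A_t+\beta t},\qquad\lambda_t\le\lambda_{t+1}\le\lambda_t+\sqrt{M_{t+1}}.\tag{2}$$
All but the last inequality are immediate from the definitions. For MVR1, the last one follows from $\lambda_{t+1}^2=\lambda_t^2+\beta+\delta_t^2$. For MVR2, the ratio $(A_t+\beta t)/M_t$ increases by at most $1$ per step, because $M_{t+1}\ge\max\{M_t,\beta+\delta_t^2\}$. The same is then true of its running maximum $\alpha_t^{-3/2}$. By the subadditivity of fractional powers,
$$\alpha_{t+1}^{-1}\le\alpha_t^{-1}+1\quad\text{and}\quad\lambda_{t+1}\le\lambda_t+1\qquad\text{for MVR2}.\tag{3}$$

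**The steps.** Since $A_n\le nM$, we have $\ln A_n\le\ln n+\sqrt M\le\ell\sqrt M$. Also, for $t<n$,
$$\rho^2\lambda_tr_t^2=\frac{\delta_t^2}{A_t}\le\frac{\delta_t^2}{A_{t+1}}+M\Big(\frac1{A_t}-\frac1{A_{t+1}}\Big).$$
Summing, and using (2) and Lemma 1(c), we get
$$\sum\lambda_{t+1}r_t^2\le\rho^{-2}(\ln A_n+M)+\sqrt M\,R\le C\ell M.\tag{4}$$

**The error recursion.** Let $\varepsilon_t(x):=\nabla f(x;\xi_t)-\nabla f(x)$. The updates give
$$\begin{aligned}\text{MVR1:}\quad&e_t=(1-\alpha_t)\big(e_{t-1}+\nabla f(x_{t-1})-\nabla f(x_t)\big)+z_t,&&z_t:=\alpha_t\varepsilon_t(x_t);\\ \text{MVR2:}\quad&e_t=(1-\alpha_t)e_{t-1}+z_t,&&z_t:=\alpha_t\varepsilon_t(x_t)+(1-\alpha_t)\big(\varepsilon_t(x_t)-\varepsilon_t(x_{t-1})\big).\end{aligned}$$
In both cases $\mathbb E_tz_t=0$. Since a variance is at most a second moment,
$$\mathbb E_t\|z_t\|^2\le\begin{cases}\sigma^2\alpha_t^2&\text{for MVR1},\\ 2\sigma^2\alpha_t^2+2L^2r_{t-1}^2&\text{for MVR2},\end{cases}\tag{5}$$
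where $r_{-1}=0$.

Put $\pi_t:=1/(\alpha_t\lambda_t)$, which equals $1$ for MVR1 and $\lambda_t$ for MVR2. For $t\ge1$,
$$\mathbb E_t[\pi_ts_t^2]\le(1-\alpha_t)\pi_{t-1}s_{t-1}^2+2\sigma^2\frac{\alpha_t}{\lambda_t}+2L^2\lambda_tr_{t-1}^2.\tag{6}$$
For MVR1, this follows from (5) and Young's inequality $(1-\alpha)^2\|e+u\|^2\le(1-\alpha)\|e\|^2+\|u\|^2/\alpha$. For MVR2, it follows from (5) and $(1-\alpha_t)\pi_t\le(\alpha_t^{-1}-1)^{1/2}\le\pi_{t-1}$, which holds by (3).

**Summation.** In both variants $\pi_t\le2\pi_{t-1}$, again by (3). Hence $\alpha_t\pi_{t-1}\ge1/(2\lambda_n)$ for $1\le t\le n$. By (2), $\sigma^2\alpha_t/\lambda_t\le M/(\nu t)$ for these $t$. Also, $\mathbb Es_0^2\le\sigma^2\le\mathbb EM/\nu$. Take expectations in (6), sum over $1\le t\le n$, and apply (4):
$$\mathbb E\frac S{2\lambda_n}\le\frac{1+2\ell}\nu\,\mathbb EM+C\ell\,\mathbb EM\le CV.\qquad∎$$

### C.2 Proof of Lemma 4

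The right side of (1) is at most $(G+\|g_t\|)r_t$. Since $\|g_t\|\le G+s_t$, it follows that
$$\delta_t\le G+\|g_t\|,\qquad P_t\le\frac{2G}\rho\,\delta_t+Ds_t.\tag{7}$$
Let $X:=A_n+S$. By (7), Lemma 1(b) and Cauchy–Schwarz, $\bar{\mathcal G}\le C\sqrt{X/n}$. It remains to bound $\mathbb E\sqrt X$.

Multiply Lemma 1(a) by $L_t$, and use $\delta_t(s_t+\frac L2r_t)\le\frac12\delta_t^2+s_t^2+\frac{L^2}4r_t^2$. This gives
$$\delta_t^2\le2L_t\big(F(x_t)-F(x_{t+1})\big)+2s_t^2+\tfrac{L^2}2r_t^2.$$
The sequence $L_t$ is nondecreasing, and $0\le F-F_*\le2GD$ on $\mathcal X$. Summation by parts therefore gives $\sum L_t(F(x_t)-F(x_{t+1}))\le2GDL_n$. By Lemma 1(c), $R\le c_0\sqrt{A_n}$. Hence
$$A_n\le1+4GDL_n+2S+\tfrac{L^2}2R\le2S+C\sqrt{\lambda_nA_n},$$
and so $A_n\le4S+C\lambda_n$.

Set $W:=1+S/\lambda_n$. By (2), $X\ge1$ and $p\le\frac12$,
$$X\le CW\lambda_n\le CW\big(\sqrt X+(\beta n)^p\big).$$
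This quadratic inequality in $\sqrt X$ holds on every sample path. It yields
$$\sqrt X\le C\big(W+\sqrt W(\beta n)^{p/2}\big).$$
Lemma 3 and $V\ge1$ give $\mathbb EW\le CV$. Taking expectations and applying Jensen's inequality completes the proof. ∎

### C.3 Proof of Lemma 5

**Reduction to a martingale.** With $z_t$ as in Appendix C.1, define
$$Z_t:=\sum_{i\le t}z_i,\qquad y_t:=(1-\alpha_t)y_{t-1}+z_t,\qquad Z_{-1}=y_{-1}=0.$$
For MVR2, $g_t-y_t=\nabla f(x_t)$. For MVR1, $g_t-y_t=(1-\alpha_t)(g_{t-1}-y_{t-1})+\alpha_t\nabla f(x_t)$. In both cases $\|g_t-y_t\|\le G$. Similarly,
$$Z_t-y_t=(1-\alpha_t)(Z_{t-1}-y_{t-1})+\alpha_tZ_{t-1}$$
is a convex combination of earlier $Z_i$, so $\|y_t\|\le2\max_{i\le t}\|Z_i\|$. By (7), $\delta_t^2\le8G^2+8\max_{i\le t}\|Z_i\|^2$. Doob's inequality now gives
$$\mathbb EM\le1+\beta+8G^2+32\sum\mathbb E\|z_t\|^2.\tag{8}$$

**MVR1.** By (5), the sum in (8) is at most $\sum\sigma^2/(1+\beta t)\le\sigma^2+\ell/\nu$. This proves the lemma for MVR1.

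**MVR2.** By (5), the last term of (8) is at most $64\,\mathbb E\big[L^2R+\sigma^2\sum\alpha_t^2\big]$. Since $R\le c_0(\ln n+\sqrt M)$,
$$64L^2R\le M/4+C\ell.\tag{9}$$
This finishes the proof if $\sigma=0$, so let $\sigma>0$. Put
$$a:=\min\{1/2,(\nu/1024)^2\},\qquad\tau:=\#\{t<n:\alpha_t>a\}.$$
We have $\alpha_0>a$, and $\alpha_t\le(M/(\beta t))^{2/3}$ for $1\le t<n$. Therefore
$$\sum\alpha_t^2\le\tau+\int_0^\infty\min\Big\{a^2,\Big(\frac M{\beta t}\Big)^{4/3}\Big\}\,dt=\tau+\frac{4\sqrt a\,M}\beta .$$
By the choice of $a$,
$$64\sigma^2\sum\alpha_t^2\le64\sigma^2\tau+M/4.\tag{10}$$
In view of (8)–(10), it suffices to prove that $\sigma^2\,\mathbb E\tau\le C_\nu(1+\sigma^2)$.

**A large weight requires a large earlier sample.** The variables $Y_i:=\|\varepsilon_i(x_0)\|$ are i.i.d., with $\mathbb EY_i^2\le\sigma^2$. By individual smoothness, $g_i$ lies within $LD$ of $(1-\alpha_i)g_{i-1}+\alpha_i\nabla f(x_0;\xi_i)$.

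Suppose $\alpha_t>a$ for some $t\ge1$. For every $i<t$ we then have $\alpha_i>a$, and so
$$\|g_i\|\le(1-\alpha_i)\|g_{i-1}\|+\alpha_i\big(G+Y_i+LD/a\big).$$
By induction, $\|g_i\|\le G+LD/a+\max_{j\le i}Y_j$. Let $\gamma:=a^{3/2}\beta$ and $c:=1+\beta+2(2G+LD/a)^2$. The definition of $\alpha_t$ and (7) give
$$\gamma t<M_t\le c+2\max_{i<t}Y_i^2.$$
Put $t_0:=\lceil2c/\gamma\rceil$ and $U_i:=4Y_i^2/\gamma$. For $t\ge t_0$, we have shown that
$$\{\alpha_t>a\}\subseteq\bigcup_{i<t}\{\alpha_i>a,\ U_i>t\}.$$

**Counting large weights.** The weight $\alpha_i$ is determined before $\xi_i$ is drawn, so it is independent of $U_i$. Write $u_t:=\sum_{i<t}\mathbb P(\alpha_i>a)$. The union bound gives
$$u_{t+1}-u_t\le\mathbb P(U_0>t)\,u_t\qquad(t\ge t_0).$$
For $t\le t_0$, we trivially have $u_t\le t_0$. Also, $\sum_{t\ge1}\mathbb P(U_0>t)\le\mathbb EU_0\le4/(\nu a^{3/2})$. Hence
$$\mathbb E\tau=u_n\le t_0\exp\big(4/(\nu a^{3/2})\big).$$
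Finally, $\sigma^2t_0\le\sigma^2+2c/(\nu a^{3/2})\le C_\nu(1+\sigma^2)$. ∎

## D Complements

The proofs of Theorems 2 and 6 do not use this appendix.

### D.1 Proof of Corollary 8

For MVR2 and $t<n$, we have $\lambda_t\ge(A_t/M)^{1/3}$. Therefore
$$r_t^2A_{t+1}^{4/3}\le2r_t^2\big(A_t^{4/3}+\delta_t^{8/3}\big)\le2c_0M^{1/3}\delta_t^2.$$
Since $\sum\delta_t^2A_{t+1}^{-4/3}\le\int_1^\infty u^{-4/3}du=3$, it follows that $R\le6c_0M^{1/3}$. So (9) holds with $C$ in place of $C\ell$.

Appendix C.3 then bounds both $\mathbb EM$ and $\sum\mathbb E\|z_t\|^2$ by $C_\nu(1+\sigma^2)$, uniformly in $n$. Because $e_t=y_t$, Doob's inequality gives $\mathbb E\max s_t^2\le16\sum\mathbb E\|z_t\|^2$. Let $n\to\infty$ and apply monotone convergence. ∎

### D.2 Comparison of the Finite-Sum Constants

In Theorems 9 and 15 of Yuan (2026), the constant is $\overline F\,\overline L/\rho$, where $\overline L=L'+4\rho^2\overline F$ and
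$$\overline F=2\Delta+2\rho D^2+2\omega|\ln\rho|+2\omega|\ln(8\omega\rho^2)|+L'/(4\rho^2).$$
In both theorems, the parameters satisfy $L'\ge\rho+4\rho^3D^2$ and $\omega\ge K$.

Put $k:=\rho\omega$, $d:=\rho D$ and $m:=2\rho\Delta+2k|\ln(8k)|$. Then $\rho\overline F\ge m+3d^2+\frac14$. If $k\ge\frac16$, then $1+2k\le8k$, and otherwise $2k\ln(1+2k)\le\frac19$. In either case $\rho Q_0\le m+\frac19$. Hence
$$\rho C_{\rm FS}\le\tfrac29+2m+2dm+\tfrac{20}9d\le\tfrac12+2m+m^2+9d^2\le\rho\overline F+4(\rho\overline F)^2\le\overline F\,\overline L .$$
The second step uses $2dm\le d^2+m^2$ and $\frac{20}9d\le8d^2+\frac16$.

### D.3 The Hidden Constants Must Depend on $\nu$ and $\sigma$

Fix $n$ and $\mu\in(0,1]$. Take $h=0$, $x_0=0$, batch size $1$, and
$$\mathcal X=\{(u,w)\in\mathbb R\times\mathbb R^{n^2}:|u|+\|w\|\le1\},\qquad f((u,w);\xi)=\mu u+\langle\xi,w\rangle.$$
Let $\xi$ be $\sigma$ times a uniformly random signed coordinate vector. The assumptions hold with $L=G=1$ and $D=2$.

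Both estimators equal $g_t=(\mu,y_t)$, where $y_t=(1-\alpha_t)y_{t-1}+\alpha_t\xi_t$. With probability at least $\frac12$, the first $n$ samples are pairwise orthogonal. On that event, induction gives
$$\|y_t\|^2=(1-\alpha_t)^2\|y_{t-1}\|^2+\alpha_t^2\sigma^2\ge\sigma^2\alpha_t/2\qquad(t<n).$$
If also $\mu^2<\sigma^2\alpha_{n-1}/2$, then every $v_t$ with $t<n$ has first coordinate zero, and so $\bar{\mathcal G}=\mu$.

- **MVR1.** Take $\sigma=1$, $\nu=1/n$ and $\mu=n^{-1/4}/2$. By (1), $\delta_t^2\le\|g_t\|^2\le2$, so $\alpha_{n-1}\ge(3n)^{-1/2}$. Thus $\mathbb E\bar{\mathcal G}\ge n^{-1/4}/4$. The expression displayed in Theorem 20 of Yuan (2026) is only $\mathcal O(n^{-1/2})$, so its hidden constant must depend on $\nu$.
- **MVR2.** Take $\sigma=2n^{1/3}$ and $\nu=\mu=1$. Since $\alpha_t^{-3/2}$ grows by at most $1$ per step, $\alpha_{n-1}\ge n^{-2/3}$. Thus $\mathbb E\bar{\mathcal G}\ge\frac12$. The expression displayed in Theorem 28 of that paper is only $\mathcal O(n^{-1/9})$, so its hidden constant must grow with $\sigma$.
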